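# Hierarchical Unimodal Bandits in d Dimensions: Rejecting a Cluster Can Be Cheaper Than Learning It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose arms are grouped into $C$ clusters with unrelated reward functions, under Gaussian noise and a known horizon $T$. The guarantees of existing hierarchical algorithms charge every cluster for being learned. We show that all clusters but one need only be charged for being rejected. First, we define the cost of certifying that a cluster's best reward lies below a threshold. For finite clusters with an arbitrary common reward class, this cost is exactly additive. Together with the regret of one cluster, it determines the minimax regret up to an additive $\sqrt{CT}$ and a factor $\log^2T$. Second, we find the minimax regret, up to universal constants, when each cluster is a ball in dimension $d\ge2$ and $T/C$ is large. For linear rewards it is $\Theta(d\sqrt T+d^{3/4}\sqrt{CT})$, whereas combining optimal learners guarantees $d\sqrt{CT}$. The same rate holds for every $C^2$-compact class of nondegenerate peaks that contains a family of parabolas. If the curvature is only known to lie in $[D_L,D_H]$, with $D_H\le\min\{2D_L,1/2\}$, the coefficient $d^{3/4}$ becomes $d^{3/4}+d\sqrt{D_H/D_L-1}$.

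## 1. Introduction

### 1.1 Motivation

Many decisions combine a discrete choice with a tuning problem. A transmitter picks a channel and then a beam, and a driver picks a route and then a speed. Zhao, Zhang and Li (2022) model this as a bandit with $C$ clusters and unimodal rewards inside each cluster. Their algorithm HUUCB runs one learner per cluster and adds that learner's average regret bound to the cluster's confidence index. This principle turns learners of regret $A\sqrt n$ into a hierarchical regret of about $A\sqrt{CT}$.

We ask whether this is the true price of a hierarchy. To discard a cluster, one must know the height of its peak, but perhaps not its location. The difference matters when an arm has many parameters, as in the examples of Appendix A.

### 1.2 Related work

#### 1.2.1 Hierarchical bandit

Pandey et al. (2007) introduced two-level policies, and Carlsson et al. (2021) analyzed Thompson sampling with clustered arms. General methods for combining learners appear in Agarwal et al. (2017), Abbasi-Yadkori et al. (2020), Cutkosky et al. (2020, 2021) and Arora et al. (2021). Their guarantees are functions of the regret bounds of the base learners. We show that a different quantity governs the clustered problem.

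#### 1.2.2 Unimodal bandit

Yu and Mannor (2011) and Combes and Proutiere (2014a,b) study one peak on an interval or a graph. Réveillard and Combes (2025) treat several peaks on a tree, in the asymptotic framework of Graves and Lai (1997). In dimension $d$, the single-cluster rate $d\sqrt T$ is known for linear rewards on a ball (Rusmevichientong and Tsitsiklis, 2010; Zhang et al., 2025) and for smooth strongly concave rewards (Shamir, 2013; Akhavan et al., 2020). Our contribution is the joint dependence on $d$ and $C$.

#### 1.2.3 Value estimation

An optimal value can be easier to estimate than an optimizer (Kong and Valiant, 2018; Kong et al., 2020). Foster et al. (2019) use this for model selection. Maiti et al. (2026) estimate a Euclidean norm from $O(d/\varepsilon^2)$ bandit samples to speed up best-arm identification. We borrow quadratic statistics and random directions from this line of work. Those estimators are measured by their number of samples. Here an estimator is charged its regret, which leads to the different cost $d^{3/2}/\varepsilon$.

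### 1.3 Main Contributions

All results assume unit Gaussian noise and a known horizon.

1. We define a certification cost and give an algorithm whose regret is bounded through it, for arbitrary reward classes. For finite clusters satisfying Assumption 1, the cost is exactly additive, and the bound is optimal up to an additive $\sqrt{CT}$ and a factor $\log^2T$ (Theorem 1).
2. For $d\ge2$ and large $T/C$, we prove the minimax rate $\Theta(d\sqrt T+d^{3/4}\sqrt{CT})$ for linear clusters on a ball (Theorem 3). We prove the same rate for $C^2$-compact classes of nondegenerate peaks that contain a family of parabolas (Theorem 4). In these models, $\sqrt d$ clusters cost only a constant factor more than one.
3. Under curvature bounds $D_L\le D_H\le\min\{2D_L,1/2\}$ alone, we find the minimax rate for $d\ge2$ and $T\ge C(d/D_L)^4$. The saving starts to disappear at $D_H/D_L=1+d^{-1/2}$ (Theorem 5).

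## 2. Hierarchical bandits: Problem Setup

Cluster $i$ has an arm set $\mathcal X_i$ and a known class $\mathcal F_i$ of measurable functions $\mathcal X_i\to[0,1]$. An instance is a tuple $(f_1,\dots,f_C)\in\mathcal F=\prod_i\mathcal F_i$, which we also view as one function on the disjoint union of the arm sets. Pulling arm $x_t$ of cluster $i_t$ gives $y_t=f_{i_t}(x_t)+\xi_t$, with independent $\xi_t\sim N(0,1)$. Write $\nu(f)=\sup f$ and $\mu^*=\max_i\nu(f_i)$. The minimax regret is

$$R^*(T)=\inf_{\text{policies}}\ \sup_{\mathcal F}\ E\sum_{t=1}^T\big(\mu^*-f_{i_t}(x_t)\big).$$

Let $R_i(T)$ be the minimax regret of cluster $i$ alone, and let $R_{\max}=\max_iR_i(T)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c$ denotes small positive universal constants.

Fix a threshold $v\le1$ and a margin $\varepsilon>0$. Call $f$ *high* if $\nu(f)\ge v$, and *low* if $\nu(f)\le v-\varepsilon$.

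**Definition.** A *certifier* for a class $\mathcal G$ is a randomized policy with a stopping time $\tau\in\{0,1,\dots,\infty\}$ such that $P_f(\tau<\infty)\le1/2$ for every high $f\in\mathcal G$. Its *cost* on a low $f$ is $E_f\sum_{t\le\tau}(v-f(x_t))$. The *certification cost* $\Psi_{\mathcal G}(v,\varepsilon)$ is the infimum, over certifiers, of the worst cost on a low $f\in\mathcal G$. It is zero if no $f$ is low. We write $\Psi_i=\Psi_{\mathcal F_i}$.

A certifier is thus a one-sided sequential test (Robbins, 1970) that is charged for lost reward. Its cost is at least $\varepsilon E_f\tau$.

The general lower bound uses one assumption.

**Assumption 1** *Either all the classes $\mathcal F_i$ are equal, or each contains the zero function.*

## 3. Hierarchical Certification Algorithm

The algorithm first locates $\mu^*$ by a search over thresholds. It then finds a cluster that cannot be rejected and commits to it. Define

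$$W(\varepsilon)=\frac C\varepsilon+\sup_{v\le1}\sum_{i=1}^C\Psi_i(v,\varepsilon),\qquad \varepsilon_k=\frac13\Big(\frac23\Big)^k.$$

The *shortfall at level $v$* of a run of pulls is the observable process $S_t=\sum_{s\le t}(v-y_s)$, with $S_0=0$. Let $\mathcal A_i$ be a learner for cluster $i$ with worst-case regret at most $R_{\max}+1$ at horizon $T$.

**Algorithm 1** Hierarchical Certification (halted after $T$ pulls)

1. Input an integer $m\ge0$. Set $\ell_0=0$.
2. For $k=0,\dots,m-1$: call Probe$(\ell_k+2\varepsilon_k,\varepsilon_k)$ a total of $32(m-k)$ times. If at least $5/8$ of the calls return *none*, set $\ell_{k+1}=\ell_k$. Otherwise set $\ell_{k+1}=\ell_k+\varepsilon_k$.
3. For $j=1,2,\dots$: set $u_j=\ell_m-j\varepsilon_m$ and call Probe$(u_j,\varepsilon_m)$. If it returns a cluster $i$, run a fresh copy of $\mathcal A_i$ until its shortfall at level $u_j-\varepsilon_m$ exceeds $H=2R_{\max}+6\sqrt T$.

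**Algorithm 2** Probe$(v,\varepsilon)$

1. Draw $U$ uniformly from $[0,32W(\varepsilon)]$.
2. For $i=1,\dots,C$ in turn, run a certifier for $\mathcal F_i$ with worst cost at most $\Psi_i(v,\varepsilon)+1/\varepsilon$. The *load* of this run after $t$ pulls is $\varepsilon t+\max_{0\le s\le t}S_s$, where $S$ is its shortfall at level $v$.
3. As soon as the sum of the loads exceeds $U$, return the current cluster. If all the certifiers stop first, return *none*.

**Theorem 1** *Let $\Gamma=\inf_{\varepsilon>0}\{\varepsilon T+\sup_{v\le1}\sum_i\Psi_i(v,\varepsilon)\}$.*

*(a) For arbitrary classes and any $m$ with $W(\varepsilon_m)<\infty$, the expected regret of Algorithm 1 is*

$$\lesssim R_{\max}+\varepsilon_mT+\sum_{k=0}^m(m-k+1)W(\varepsilon_k).\tag{1}$$

*Consequently, $R^*(T)\lesssim R_{\max}+(\Gamma+\sqrt{CT})\log^2(2T)$.*

*(b) If the arm sets are finite and Assumption 1 holds, then $\Psi_{\mathcal F}=\sum_i\Psi_i$ and*

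$$R^*(T)+\sqrt T\gtrsim R_{\max}+\Gamma.$$

**Outline of the proof for Theorem 1:**

(1) The random budget $U$ rarely runs out inside a low cluster, so no union bound over clusters is needed.

(2) Any hierarchical algorithm yields a certifier for $\mathcal F$ whose cost is comparable to its regret.

(3) By simulating the other clusters, that certifier splits into $C$ certifiers whose average costs add up.

Appendix C.1 gives the details. The logarithms disappear when the cost scales as $1/\varepsilon$.

**Corollary 2** *Let all the classes be equal, with an arbitrary arm set.*

*(a) Suppose that $\sup_v\Psi_1(v,\varepsilon)\lesssim A/\varepsilon+A'/\sqrt\varepsilon$ for all $\varepsilon\le1/3$, where $A\ge1$ and $A'\ge0$. If $T\ge CA'^4/A^3$, then $R^*(T)\lesssim R_1(T)+\sqrt{ACT}$.*

*(b) Suppose that for each $\varepsilon\le\bar\varepsilon$ there are a threshold and a prior on low functions under which every certifier has average cost $\gtrsim A/\varepsilon$. Then $R^*(T)+\sqrt T\gtrsim\min\{\sqrt{ACT},\bar\varepsilon T\}$.*

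**Remark:** Suppose that $R_1(n)\le A\sqrt n$ for all $n$, with $A\ge1$. Thresholding a learner's average reward after $n\asymp A^2/\varepsilon^2$ pulls gives $\Psi_1\lesssim A^2/\varepsilon$, by Lemma 7. Corollary 2 then gives $A\sqrt{CT}$, the guarantee of the HUUCB principle without logarithms. The next section shows that much cheaper certifiers can exist.

## 4. Unimodal clusters in d dimensions

In this section every arm set is the closed unit ball of $\mathbb R^d$, with $d\ge2$, and all clusters have the same class.

**Theorem 3** *For the linear class $\{\frac12+\langle\theta,x\rangle:\|\theta\|\le\frac12\}$ and all $T\ge Cd^{5/2}$,*

$$R^*(T)\asymp d\sqrt T+d^{3/4}\sqrt{CT}.\tag{2}$$

*The upper bound holds for every $T$.*

**Theorem 4** *Let the class $\mathcal G$ be compact in the $C^2$ norm. Suppose that each member has a unique maximizer, which is interior and has a negative definite Hessian. Then there is $T_0=T_0(\mathcal G)$ such that the upper bound in (2) holds for all $T\ge CT_0$.*

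*The lower bound in (2) also holds for these $T$ if, for some $D>0$ and $b_0$, the class contains $b+\langle\theta,x\rangle-\frac D2\|x\|^2$ for all $(b,\theta)$ near $(b_0,0)$.*

Zhao, Zhang and Li (2022) assume that slopes lie between constants $D_L$ and $D_H$. We consider the second-order analogue. Let $\mathcal P(D_L,D_H)$ consist of the $C^2$ functions into $[0,1]$ with $D_LI\preceq-\nabla^2f\preceq D_HI$ whose maximizer has norm at most $1/2$.

**Theorem 5** *Let $0<D_L\le D_H\le\min\{2D_L,1/2\}$ and $T\ge C(d/D_L)^4$. For the class $\mathcal P(D_L,D_H)$,*

$$R^*(T)\asymp d\sqrt T+\sqrt{\Big(d^{3/2}+\Big(\frac{D_H}{D_L}-1\Big)d^2\Big)CT}.$$

**Outline of the proofs:** Reaching an arm within $g$ of a cluster's peak costs regret $d^2/g$. If the curvature is known, the remaining height is a squared norm in $d$ coordinates. It can then be estimated to accuracy $g/\sqrt d$ at the same cost. So we stop climbing at $g\asymp\varepsilon\sqrt d$ and pay $d^{3/2}/\varepsilon$.

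For the lower bounds, a cheaper policy leaves half of the directions almost unexplored. Its posterior for the peak height is then smooth at scale $\varepsilon$. The proofs are in Appendices B and C.

**Remark:** With optimal base learners, the HUUCB principle and the combiner of Cutkosky et al. (2020) guarantee $d\sqrt{CT}$ up to logarithms. The rate (2) is smaller by a factor of order $\min\{\sqrt C,d^{1/4}\}$.

By Arzelà–Ascoli, Theorem 4 covers the members of $\mathcal P(D_L,D_H)$ with an $L$-Lipschitz Hessian, for any fixed $L$ and any ratio $D_H/D_L$. These parameters affect only $T_0$. Without such a common modulus of continuity, Theorem 5 gives $d\sqrt{CT}$ already at ratio 2.

## 5. Conclusion

The price of a hierarchy is the regret of one cluster plus an additive cost of rejection. For linear rewards and smooth nondegenerate peaks, rejection at a small margin is cheaper than learning by a factor $\sqrt d$, and this factor is sharp. We leave open whether the logarithms in Theorem 1 are necessary, and what the rates are at horizons shorter than those of Section 4.

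## Appendix A. Examples

**Example 1: Multi-channel beamforming.** A transmitter chooses a channel $i$ and real weights $x$ for $d$ antennas, under the power constraint $\|x\|\le1$. An idealized coherent receiver measures $\langle\theta_i,x\rangle$ plus Gaussian noise. Up to a known offset, this is the model of Theorem 3.

**Example 2: Road navigation.** A driver chooses a route and a speed for each of its $d$ segments. A smooth utility with one nondegenerate best speed profile per route leads to the model of Theorem 4.

## Appendix B. Algorithms for the Single-Cluster setting

### B.1 From tests to certifiers

**Lemma 6** *Let $S$ be the shortfall at a level $v\le1$, and let $\tau$ be a stopping time.*

*(a) If $E\tau<\infty$, then $E\max_{t\le\tau}S_t\le E\sum_{t\le\tau}(v-f(x_t))^++2\sqrt{E\tau}$.*

*(b) If $\tau$ is bounded, $H\ge0$, and $S_t\le H$ for all $t<\tau$, then $E\sum_{t\le\tau}(v-f(x_t))\le H+2$.*

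**Proof** Part (a) is Doob's $L^2$ inequality for the noise. In (b), the left side equals $ES_\tau$. Each increment $Z$ is conditionally Gaussian with variance 1 and mean at most 1. The Gaussian mean excess function is decreasing, so $E(Z-h)^+\le2P(Z>h)$ for all $h\ge0$. The events $\{\tau\ge t,\ S_t>H\}$ are disjoint. Summing over $t$ gives $E(S_\tau-H)^+\le2$. ∎

**Lemma 7** *Suppose that a test makes at most $n\ge1$ pulls and tells low from high members of $\mathcal G$, with both error probabilities at most $1/6$.*

*(a) If its expected regret on every high member is at most $A$, then $\Psi_{\mathcal G}(v,\varepsilon)\le9A+21\sqrt n$.*

*(b) If its cost on every low member is at most $A$, then $\Psi_{\mathcal G}(v,\varepsilon)\le3A/2$.*

**Proof** For (a), interrupt the test and answer "low" if its shortfall exceeds $H=6(A+2\sqrt n)$. By Lemma 6(a) and Markov's inequality, a high function is now called low with probability at most $1/3$. A low function is called low with probability at least $5/6$, at cost at most $H+2$ by Lemma 6(b).

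Repeat the test until the "low" answers outnumber the others. On a high function this walk stops with probability at most $(1/3)/(2/3)=1/2$. On a low function its expected length is at most $3/2$. Wald's identity proves (a). The same walk without interruptions proves (b). ∎

### B.2 A smooth peak

**Lemma 8** *Let $0<\rho\le1$ and $0\le\gamma\le1$, and put $\beta=\gamma+d^{-1/2}$. Suppose that, in known affine coordinates, the arm set contains the ball $B(0,\rho)$. Suppose also that every $f\in\mathcal G$ satisfies $I\preceq-\nabla^2f\preceq(1+\gamma)I$ on this ball and has its global maximizer $\theta$ in $B(0,\rho/2)$. Then the minimax regret of $\mathcal G$ is $\lesssim d\sqrt T$, and*

$$\Psi_{\mathcal G}(v,\varepsilon)\lesssim d^2(\beta/\varepsilon+\rho^{-2}).$$

**Proof** Put $x_0=0$, $s_k=\frac\rho2(\frac34)^k$ and $n_k=\lceil64d^2/s_k^4\rceil$. In stage $k$, repeat the following $n_k$ times: draw a uniform unit vector $u$, pull $x_k\pm s_ku$, and form $d(y_+-y_-)u/(2s_k)$. Let $G_k$ be the average of these vectors. Let $x_{k+1}$ be the projection of $x_k+\frac23G_k$ onto $B(0,\rho/2)$.

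Drop the index $k$ and put $\Delta=\|x-\theta\|$. Given $x$, the mean of $G$ is $\bar G=E\nabla f(x+sw)$, with $w$ uniform in the unit ball (Flaxman et al., 2005). Since $E[(y_+-y_-)^2\mid u]\le3$, the covariance of $G$ satisfies $\Sigma\preceq s^2I/(64d)$.

At each $z$ in the ball, $\nabla f(z)=-M(z-\theta)$ for some matrix $M$ with $I\preceq M\preceq(1+\gamma)I$. Averaging over $z=x+sw$ gives

$$\|x+\tfrac23\bar G-\theta\|\le\tfrac13(\Delta+s),\qquad\|\bar G-(\theta-x)\|\le\gamma(\Delta+s).\tag{3}$$

If $E\Delta^2\le s^2$, the next root mean square error is at most $2s/3+s/12=3s/4$. Hence $E\|x_k-\theta\|^2\le s_k^2$ for all $k$.

*Regret.* A pull in stage $k$ has expected regret at most $2s_k^2$, so stages $0,\dots,k$ have regret $\lesssim d^2/s_k^2$. If time $T$ falls in stage $k\ge1$, then $d^2/s_k^4\lesssim T$, and the regret is $\lesssim d\sqrt T$. If it falls in stage 0, the regret is at most $2s_0^2T\lesssim d\sqrt T$.

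*Certification.* At stage $k$, form two conditionally independent copies $G,G'$ and the average $\bar y$ of $n_k$ pulls of $x_k$. Put

$$\hat\nu=\bar y+\tfrac12\langle G,G'\rangle.$$

The curvature bounds give $|\nu(f)-f(x)-\Delta^2/2|\le\gamma\Delta^2/2$. By (3), $|\|\bar G\|^2-\Delta^2|\le3\gamma(\Delta+s)^2$. Given $x$, the product $\langle G,G'\rangle$ has mean $\|\bar G\|^2$ and variance

$$2\bar G^\top\Sigma\bar G+\operatorname{tr}\Sigma^2\lesssim s^2(\Delta+s)^2/d.$$

The standard deviation of $\bar y$ is at most $s^2/d$. Together these bounds give $E|\hat\nu-\nu(f)|\lesssim\beta s_k^2$.

Take the first $k$ with $s_k^2\le c\varepsilon/\beta$, and compare $\hat\nu$ with $v-\varepsilon/2$. This test errs with probability at most $1/12$. It uses $\lesssim d^2/s_k^4$ pulls and has regret $\lesssim d^2/s_k^2$. Since $s_k^{-2}\lesssim\beta/\varepsilon+\rho^{-2}$, Lemma 7(a) completes the proof. ∎

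### B.3 Linear rewards

**Lemma 9** *The linear class has $R_1(T)\lesssim d\sqrt T$ and $\Psi_1(v,\varepsilon)\lesssim d^{3/2}/\varepsilon$.*

**Proof** Subtract $1/2$ from all rewards and put $r=\|\theta\|$. Stage $k$ has scale $g=2^{-k}$ and starts from an estimate $\hat\theta$, which is initially zero. Put $w=\hat\theta/\|\hat\theta\|$ and $\delta^2=\min\{1/2,g/\|\hat\theta\|\}$. If $\hat\theta=0$, take any unit vector $w$ and $\delta^2=1/2$.

For an orthonormal basis $(e_j)$ of $w^\perp$, pull each arm $\sqrt{1-\delta^2}\,w\pm\delta e_j$ exactly $8d/g^2$ times. The next estimate is the least squares estimate from this stage. It is conditionally $N(\theta,\Sigma)$, with $\Sigma$ diagonal in the basis $(w,e_1,\dots,e_{d-1})$. All its variances are at most

$$\lambda=g(g+\|\hat\theta\|)/(8d),$$

and the variance along $w$ is at most $g^2/d^2$.

Put $\Delta=\|\hat\theta-\theta\|$. We claim that $E\Delta^2\le g(g+r)$ in every stage. This holds initially. If it holds in one stage, then $g+E\|\hat\theta\|\le2(g+r)$. The next mean square error is then at most $g(g+r)/4\le\frac g2(\frac g2+r)$, which proves the claim.

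*Regret.* If $r\le g$, each pull has regret at most $2g$. Otherwise the average regret per pull is at most

$$(r-\langle\theta,w\rangle)+r\delta^2\le2\Delta^2/r+(2g+2\Delta^2/r).$$

Here $r\delta^2$ is bounded by separating the cases $\|\hat\theta\|\ge r/2$ and $\|\hat\theta\|<r/2$. The expectation is at most $10g$. A stage thus has length $\asymp d^2/g^2$ and regret $\lesssim d^2/g$. Summing as in Lemma 8 gives $R_1(T)\lesssim d\sqrt T$.

*Certification.* Put $b=v-1/2$. We may assume $\varepsilon\le b\le1/2$, since otherwise $\Psi_1=0$. We construct a statistic $\hat Q$ with

$$E|\hat Q-r^2|\lesssim c\,(\varepsilon/b)\max\{b,r\}^2,\tag{4}$$

where $c$ is ours to choose. On low and on high functions, $r^2$ lies on the correct side of $b^2-\varepsilon b/2$, at distance at least $\frac{\varepsilon}{2b}\max\{b,r\}^2$. For small $c$, thresholding $\hat Q$ there has error at most $1/6$.

Suppose first that $b\ge\varepsilon\sqrt d$. Proceed to the stage with $g\in(c\varepsilon\sqrt d/2,\,c\varepsilon\sqrt d]$ and run it twice from the same $\hat\theta$. Let $\hat Q$ be the inner product of the two estimates, so that its conditional mean is $r^2$. The component of $\theta$ in $w^\perp$ has norm at most $\Delta$. Hence the conditional variance is

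$$2\theta^\top\Sigma\theta+\operatorname{tr}\Sigma^2\lesssim r^2g^2/d^2+\lambda\Delta^2+d\lambda^2.$$

By Cauchy–Schwarz, $E|\hat Q-r^2|\lesssim g(g+r)/\sqrt d$, which implies (4). The test has regret $\lesssim d^{3/2}/\varepsilon$ and uses $\lesssim d/\varepsilon^2$ pulls, so Lemma 7(a) applies.

Suppose now that $b<\varepsilon\sqrt d$. Draw $J=\lceil b^2/(c\varepsilon)^2\rceil$ independent uniform arms from $\{\pm d^{-1/2}\}^d$. Pull each $n=\lceil d/b^2\rceil$ times, with average reward $\bar y_j$, and put

$$\hat Q=\frac dJ\sum_{j=1}^J(\bar y_j^2-1/n).$$

We have $E\bar y_j^2=r^2/d+1/n$ and $E\bar y_j^4\le3(E\bar y_j^2)^2$. So $\hat Q$ has mean $r^2$ and variance at most $2(r^2+b^2)^2/J$, which gives (4). There are $\lesssim d/\varepsilon^2$ pulls, and each costs at most $2b\le2\varepsilon\sqrt d$ on a low function. Lemma 7(b) applies. ∎

## Appendix C. Proof

### C.1 Proof of Theorem 1

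**Properties of Probe.** Write $W=W(\varepsilon)$ and $w_i=\Psi_i(v,\varepsilon)+1/\varepsilon$, with $\varepsilon\le1$. By Lemma 6(a), a complete run on a low cluster $i$ has expected load at most

$$w_i+w_i+2\sqrt{w_i/\varepsilon}\le4w_i.$$

Consider the runs without the budget. Low clusters occupy intervals of the load axis of expected total length at most $4W$, and $U$ is independent of these intervals. This proves the first of the following properties.

* (P1) Probe returns a low cluster with probability at most $1/8$.
* (P2) If $\mu^*\ge v$, it returns *none* with probability at most $1/2$.
* (P3) It makes at most $33W/\varepsilon$ pulls, and $E\sum_t(v-f_{i_t}(x_t))\le34W$, even if it is halted early.

Property (P2) follows from the definition of a certifier. For (P3), each pull adds at least $\varepsilon$ to the load. The total shortfall is at most the total load, so Lemma 6(b) applies.

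**The search.** The intervals $I_k=[\ell_k,\ell_k+3\varepsilon_k]$ are nested, and $I_0=[0,1]$. Phase $k$ can lose $\mu^*$ in only two ways. Either the instance is high and at least $5/8$ of the calls return *none*, or it is low and fewer do. By (P1), (P2) and Hoeffding's inequality,

$$P(\mu^*\in I_k\setminus I_{k+1})\le e^{-(m-k)}.$$

Let $Z_k=\max_{u\in I_k}|\mu^*-u|$. If $\mu^*$ was lost in phase $j<k$, then $Z_k\le3\varepsilon_j$. Hence

$$EZ_k\le3\varepsilon_k+3\varepsilon_m\sum_{r\ge1}\Big(\frac3{2e}\Big)^r\le7\varepsilon_k.$$

By (P3), each call in phase $k$ has expected regret at most $(34+33EZ_k/\varepsilon_k)W(\varepsilon_k)\lesssim W(\varepsilon_k)$.

**The commitment.** Let $J$ be the number of attempts begun in step 3. If $j\ge Z_m/\varepsilon_m$, then $u_j\le\mu^*$. In that case, with probability at least $3/8$, Probe returns a cluster of value above $u_j-\varepsilon_m$. By Lemma 6(a), the learner of such a cluster is abandoned with probability at most $1/2$. Each such attempt is therefore the last with conditional probability at least $3/16$, and $EJ\le7+16/3$.

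Split the regret of each pull at the level then in use, which is $u_j$ or $u_j-\varepsilon_m$. The differences between $\mu^*$ and the level sum to at most $T(Z_m+(J+1)\varepsilon_m)$. The differences between the level and the mean reward contribute at most $34W(\varepsilon_m)+H+2$ per attempt in conditional expectation, by (P3) and Lemma 6(b). Since $\sqrt T\le\varepsilon_mT+1/\varepsilon_m$, we obtain (1).

To finish (a), take $\varepsilon$ nearly attaining $\Gamma$ and put $\varepsilon'=\max\{\varepsilon,\sqrt{C/T}\}$. If $\varepsilon'>1/3$, use $R^*\le T$. Otherwise take the largest $m$ with $\varepsilon_m\ge\varepsilon'$. Then $m\lesssim\log(2T)$, and $W(\varepsilon_k)\le W(\varepsilon')$ for $k\le m$ because each $\Psi_i$ is nonincreasing in the margin. This proves (a).

**From regret to certification.** For arbitrary classes, put $\varepsilon_*=13(R^*+\sqrt T)/T$. A policy with worst-case regret $R$ has average reward within $(R+\sqrt T)/T$ of $\mu^*$ in $L^1$. If $R$ is close enough to $R^*$, comparing this average with $v-\varepsilon_*/2$ has error at most $1/6$. Lemma 7(a) gives, as $R\downarrow R^*$,

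$$\Psi_{\mathcal F}(v,\varepsilon_*)\le21(R^*+\sqrt T)\quad\text{for all }v\le1.\tag{5}$$

**Additivity.** Running the certifiers one after another shows that $\Psi_{\mathcal F}\le\sum_i\Psi_i$. For a prior $\pi_i$ on low members of $\mathcal F_i$, let $\psi_i(\pi_i)$ be the infimal average cost of a certifier. We claim that, for arbitrary arm sets,

$$\Psi_{\mathcal F}(v,\varepsilon)\ge\sum_i\psi_i(\pi_i).\tag{6}$$

We use the embedding method of direct-sum arguments (Bar-Yossef et al., 2004). Take a certifier for $\mathcal F$ with finite worst cost. To build one for cluster $i$, draw $f_j\sim\pi_j$ independently for $j\ne i$ and simulate those clusters. If the simulation would neither stop nor return to cluster $i$, pull an arbitrary arm forever. This has probability zero when $f_i$ is low.

If $f_i$ is high, so is the whole instance, and the new policy stops with probability at most $1/2$. It is therefore a certifier. The average costs of these $C$ certifiers sum to the average cost of the original one under $\prod_i\pi_i$. This proves (6).

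Next we show that $\Psi_i=\sup_{\pi_i}\psi_i(\pi_i)$ when $\mathcal X_i$ is finite and a low member exists. Describe a policy by the probabilities $p_t(x_1,\dots,x_t\mid y_1,\dots,y_{t-1})$ that its first $t$ pulls are the listed arms, given the listed rewards. These are exactly the nonnegative functions with $\sum_{x_t}p_t\le p_{t-1}$ almost everywhere, where $p_0=1$. They form a convex set that is compact in the product of the weak-star topologies of $L^\infty$.

Each $P_f(\tau\ge t)$ is a continuous linear functional of $p$. The certifiers are defined by $P_f(\tau\ge t)\ge1/2$ for all $t$ and all high $f$, so they form a compact convex set. The cost of the first $n$ pulls on a low $f$ is also continuous and linear.

By the minimax theorem of Fan (1953), $\min\sup=\sup\min$ for a bi-affine function on a product of convex sets, provided that the minimizing set is compact and the function is continuous on it. Apply this to certifiers and finite mixtures of pairs $(f,n)$. Truncation only lowers the cost, so $\Psi_i\le\sup_{\pi_i}\psi_i(\pi_i)$. The reverse inequality is immediate.

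Under Assumption 1, either every class has a low member or none does. Thus (6) gives $\Psi_{\mathcal F}=\sum_i\Psi_i$, and (5) gives $\Gamma\le34(R^*+\sqrt T)$.

Finally, Assumption 1 implies $R^*\ge R_{\max}$ for any arm sets. A single-cluster learner can simulate a hierarchical policy by copying its function into all clusters. In the second case of the assumption, it sets the other clusters to zero and pulls an arbitrary arm whenever one of them is chosen. This proves (b). ∎

### C.2 Proof of Corollary 2

For (a), put $\varepsilon=\sqrt{AC/T}$. If $\varepsilon>1/3$, use $R^*\le T$. Otherwise take the largest $m$ with $\varepsilon_m\ge\varepsilon$. The series $\sum_r(r+1)(2/3)^{r/2}$ converges, so the sum in (1) is $\lesssim CA/\varepsilon+CA'/\sqrt\varepsilon$. The condition on $T$ makes the second term at most the first.

For (b), if $\varepsilon_*>\bar\varepsilon$, then $R^*+\sqrt T\ge\bar\varepsilon T/13$. Otherwise (5) and (6) give $CA/\varepsilon_*\lesssim R^*+\sqrt T$, which means $(R^*+\sqrt T)^2\gtrsim ACT$. ∎

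### C.3 Lower bounds for one cluster

Consider bounded arms $z\in\mathbb R^d$ whose mean reward is a known function plus $\langle\theta,z\rangle$. A policy is defined on all reward sequences, so it can be run with any $\theta\in\mathbb R^d$. Fix $\sigma>0$ and the constant $a=(2e)^{-6}$. Call a history *thin* if at least $\lfloor d/2\rfloor$ eigenvalues of $V=\sum_tz_tz_t^\top$ are at most $\sigma^{-2}$. Every prefix of a thin history is thin.

**Lemma 10** *Let $\theta\sim N(0,\sigma^2I)$, and let the number of pulls be bounded.*

*(a) If $\sum_t\operatorname{dist}(z_t,\mathbb R\theta)^2\le d/(2\sigma^2)$, then the history is thin.*

*(b) Given a thin history, every ball of squared radius $a\sigma^2d$ has posterior probability at most $2^{-d}$.*

*(c) Let $d\ge16$, and let $\mathcal E$ be a measurable set of thin histories. Let $g(q)$ be its probability when $\theta$ is instead uniform on the sphere $\|\theta\|^2=q$. With $q_0=\sigma^2d$,*

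$$|g(q)-g(q_0)|\le\frac{32\,|q-q_0|}{\sigma^2\sqrt d}.$$

**Proof** (a) The sum equals $\operatorname{tr}V-\theta^\top V\theta/\|\theta\|^2$, which is at least the sum of the $d-1$ smallest eigenvalues. If the history is not thin, at least $d/2$ of these exceed $\sigma^{-2}$.

(b) The posterior is Gaussian with covariance $(\sigma^{-2}I+V)^{-1}$. In its eigenbasis, at least $k=\lfloor d/2\rfloor\ge d/3$ independent coordinates have variance at least $\sigma^2/2$. So for any center $z$, the posterior expectation of $\exp(-\|\theta-z\|^2/(a\sigma^2))$ is at most $a^{k/2}$. Markov's inequality gives the bound $e^da^{d/6}=2^{-d}$.

(c) On a thin history, the same $k$ coordinates show that the posterior characteristic function of $\|\theta\|^2$ has modulus at most $(1+\sigma^4t^2)^{-k/4}$. Since $k\ge8$, Fourier inversion shows that the posterior density is Lipschitz with constant

$$\frac1{2\pi}\int|t|(1+\sigma^4t^2)^{-k/4}\,dt=\frac1{2\pi\sigma^4(k/4-1)}\le\frac4{\sigma^4d}=:L.$$

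The prior density $p$ of $\|\theta\|^2$ is also $L$-Lipschitz, because the empty history is thin. Bayes' rule gives

$$p(q)g(q)=E\big[1_{\mathcal E}\;p(q\mid\text{history})\big].$$

Both sides are continuous for $q>0$, so the identity holds at every such $q$, and $pg$ is $L$-Lipschitz. It follows that $p(q_0)|g(q)-g(q_0)|\le2L|q-q_0|$. Stirling's formula gives $p(q_0)\ge1/(4\sigma^2\sqrt d)$. ∎

Call a class *$\rho$-parabolic* if, in some affine coordinates, its arm set is bounded and contains $B(0,\rho)$, and for some fixed $b$ the class contains

$$f_\theta(z)=b+\langle\theta,z\rangle-\tfrac12\|z\|^2\quad(\|\theta\|\le\rho),\qquad f_0+\varepsilon\quad(0\le\varepsilon\le\rho^2).$$

Here $\nu(f_\theta)=b+\|\theta\|^2/2$, and arm $z$ has regret $\|z-\theta\|^2/2$.

**Lemma 11** *The hypothesis of Corollary 2(b) holds in each of these cases:*

*(a) the linear class, with $A=d^{3/2}$ and $\bar\varepsilon=c/\sqrt d$;*

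*(b) a $\rho$-parabolic class, with $A=d^{3/2}$ and $\bar\varepsilon=c\rho^2/\sqrt d$;*

*(c) the class of Theorem 5, with $A=d^{3/2}+\gamma d^2$ and $\bar\varepsilon=cD_L/\sqrt d$, where $\gamma=D_H/D_L-1$.*

**Proof** Let $\psi$ be the average cost of a certifier under the prior in question. We may assume it is finite. On a low function, the realized cost bounds both $\varepsilon\tau$ and the realized regret.

*Cases (a) and (b), $d<16$.* For a suitable threshold, each class has a low $f$ and a high $f'$ with $\|f-f'\|_\infty\le\varepsilon$. Put the prior on $f$. A change of measure and Jensen's inequality give

$$1/2\ge P_{f'}(\tau<\infty)\ge\exp(-\varepsilon^2E_f\tau/2).$$

Hence $\psi\ge1/\varepsilon$, which suffices.

*Cases (a) and (b), $d\ge16$.* Let the prior be uniform on the sphere $\|\theta\|^2=q_0=\sigma^2d$. Let $v$ be the optimal value on the sphere $\|\theta\|^2=q_1$, with the following parameters.

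| Case | $\sigma$ | $q_1$ | $\kappa$ |
|---|---|---|---|
| (a) | $\sigma=600\varepsilon$ | $(\sqrt{q_0}+\varepsilon)^2$ | $\sigma\sqrt d$ |
| (b) | $\sigma^2=400\varepsilon/\sqrt d$ | $q_0+2\varepsilon$ | $1$ |

Both spheres lie in the class, since $\varepsilon\le\bar\varepsilon$. The first is low, the second is high, and $q_1-q_0\le\sigma^2\sqrt d/200$. On the first sphere, arm $z$ has regret at least $\frac\kappa2\operatorname{dist}(z,\mathbb R\theta)^2$.

Suppose that $\psi\le\kappa d/(16\sigma^2)$. Let $\mathcal E$ be the event that the certifier stops within $4\psi/\varepsilon$ pulls with a thin history. Markov's inequality and Lemma 10(a) give $g(q_0)\ge3/4$. The definition of a certifier gives $g(q_1)\le1/2$. This contradicts Lemma 10(c), which bounds the difference by $0.16$. Therefore $\psi>\kappa d/(16\sigma^2)\asymp d^{3/2}/\varepsilon$.

*Case (c).* Put $D=(D_L+D_H)/2$ and $z=\sqrt Dx$. The class is $\rho$-parabolic with $b=1/2$ and $\rho=\sqrt D/4$. If $\gamma\sqrt d<54/a$, case (b) suffices. Otherwise choose $\sigma$, a radius $r$ and a height $h$ by

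$$r^2=a\sigma^2d,\qquad h=\gamma r^2/18=3\varepsilon.$$

Then $\sigma^2\sqrt d\le\varepsilon$. Let the prior be $N(0,\sigma^2I)$ conditioned on $|\|\theta\|^2-\sigma^2d|\le2\sigma^2\sqrt d$. By Chebyshev's inequality, this event has probability at least $1/2$. On it, $\|\theta\|^2\le3\varepsilon\sqrt d\le\rho^2$.

Put $v=1/2+\sigma^2d/2+2\varepsilon$. Every $f_\theta$ in the support of the prior is low, and

$$\tilde f_\theta(z)=f_\theta(z)+h\big(1-\|z-\theta\|^2/r^2\big)_+^3$$

is high. The Hessian of the added bump has norm at most $6h/r^2=\gamma/3$. In these coordinates the class allows curvature $1\pm\gamma/(2+\gamma)$, so $\tilde f_\theta$ belongs to it.

Suppose that $\psi\le d/(32\sigma^2)$. Halt the certifier after $n=\lfloor8\psi/\varepsilon\rfloor$ pulls, or as soon as its history is not thin. Let $\mathcal E$ be the event that it stops by itself within $n$ pulls with a thin history. Averaged over the prior, $\mathcal E$ has probability at least $7/8$ under $f_\theta$, by Markov's inequality and Lemma 10(a). It has probability at most $1/2$ under $\tilde f_\theta$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(P_{f_\theta}\|P_{\tilde f_\theta})$ for the halted policy is at least $1/4$.

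On the other hand, every pull is chosen from a thin history. By Lemma 10(b), under the unconditioned Gaussian prior it falls within $r$ of $\theta$ with probability at most $2^{-d}$. Conditioning at most doubles this probability. Each such pull contributes at most $h^2/2$ to the divergence, and other pulls contribute nothing. The average divergence is thus at most

$$h^2n2^{-d}\le24h\psi2^{-d}\le ad^22^{-d}/24<1/4.$$

This contradiction gives $\psi>d/(32\sigma^2)\asymp\gamma d^2/\varepsilon\asymp A/\varepsilon$. ∎

**Lemma 12** *A $\rho$-parabolic class has $R_1(T)\gtrsim d\sqrt T$ whenever $16\rho^2\sqrt T\ge d$.*

**Proof** Take a policy with worst-case regret $R$, and draw $\theta\sim N(0,\sigma^2I)$ with $\sigma^2=1/(64\sqrt T)$. Then $4\sigma^2d\le\rho^2$. By two applications of Markov's inequality, with probability at least $9/16$ we have both $\|\theta\|\le\rho$ and $\sum_t\|z_t-\theta\|^2\le8R$.

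Suppose that $8R\le\min\{d/(2\sigma^2),a\sigma^2dT\}$. On the event above, the history is then thin, and the average arm is within squared distance $a\sigma^2d$ of $\theta$. By Lemma 10(b), this has probability at most $1/4$, a contradiction. Both terms of the minimum are $\asymp d\sqrt T$. ∎

### C.4 Proof of Theorems 3, 4 and 5

In each lower bound we first obtain $R^*\ge R_1\gtrsim d\sqrt T$. This absorbs the additive $\sqrt T$ in Corollary 2(b).

**Theorem 3.** The upper bound follows from Lemma 9 and Corollary 2(a), with $A=d^{3/2}$ and $A'=0$.

For the lower bound, we use Theorem 24.2 of Lattimore and Szepesvári (2020). It states that on the unit ball with unit Gaussian noise and $d\le2T$, every policy has regret at least $d\sqrt T/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=d^2/(48T)$. This $\theta$ is in our class. Lemma 11(a) and Corollary 2(b) supply the second term, because $T/\sqrt d\ge d^{3/4}\sqrt{CT}$ when $T\ge Cd^{5/2}$. ∎

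**Theorem 4.** Put $\gamma=d^{-1/2}$. For $f\in\mathcal G$, choose affine coordinates centered at its maximizer in which $-\nabla^2f(0)=(1+\gamma/2)I$. The Hessian is continuous and the maximizer is unique. So for a small $\rho$, a whole $C^2$-neighborhood of $f$ in $\mathcal G$ satisfies the hypotheses of Lemma 8 in these coordinates. Finitely many such neighborhoods cover $\mathcal G$.

On the compact set $\mathcal G$, the $C^2$ and uniform topologies coincide. Hence there is $\alpha>0$ such that every uniform ball of radius $\alpha$ in $\mathcal G$ lies in one of these neighborhoods. By equicontinuity, there is a finite grid such that two members within $\alpha/2$ on the grid are within $\alpha$ everywhere.

With $O_{\mathcal G}(\log(1/\delta))$ pulls, we estimate all grid values to within $\alpha/4$, with probability at least $1-\delta$. On that event, any member consistent with the estimates identifies a neighborhood containing the true function. We then run the procedures of Lemma 8 for that neighborhood. If localization fails, each pull still has regret at most 1.

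Taking $\delta=1/T$ gives $R_1(T)\lesssim d\sqrt T+O_{\mathcal G}(\log T)$. For the test, take $\delta=1/(12n)$, where $n=O_{\mathcal G}(\varepsilon^{-2})$ bounds the length of the test in Lemma 8 over all the neighborhoods. The total error is at most $1/6$, and Lemma 7(a) gives

$$\Psi_1(v,\varepsilon)\lesssim d^{3/2}/\varepsilon+O_{\mathcal G}(\log(1/\varepsilon))\qquad(\varepsilon\le1/3).$$

Corollary 2(a), with $A=d^{3/2}$ and $A'$ depending only on $\mathcal G$, proves the upper bound for large $T/C$.

Under the additional hypothesis, $\mathcal G$ is $\rho$-parabolic for some $\rho>0$. Lemmas 11(b) and 12 and Corollary 2(b) prove the lower bound for large $T/C$. ∎

**Theorem 5.** In the coordinates $z=\sqrt{D_L}\,x$, Lemma 8 applies with $\rho=\sqrt{D_L}$ and $\gamma=D_H/D_L-1$. Use Corollary 2(a) with $A=d^{3/2}+\gamma d^2$ and $A'=d^2/D_L$. Its horizon condition holds because $A'^4/A^3\le(d/D_L)^4$.

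For the lower bound, Lemma 12 applies with the radius used in Lemma 11(c), since $D_L\sqrt T\ge d$. Lemma 11(c) and Corollary 2(b) give the term $\sqrt{ACT}$, because $D_LT/\sqrt d\gtrsim\sqrt{ACT}$ at these horizons. ∎
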